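\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\br}{\bar\rho}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title[A Sharp Stability Threshold]{A Sharp Stability Threshold for Variational Neural Transport with Singular Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

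\begin{abstract}
Variational neural transport solves an aggregation-diffusion equation by training a velocity field on the Onsager loss, with a singular kernel smoothed at a scale $\e$. We determine when a small loss forces a small error. For diffusion $\Delta\rho^m$ and an attractive Riesz potential of order $s$ on the $d$-dimensional torus, the loss bounds the squared Hellinger error, uniformly in the network and in $\e$, if and only if $s\le d-2$ or $m\ge 2d/(2d-s)$. This includes the Keller--Segel system in every dimension $d\ge2$, for every mass, on any interval of smooth existence. In the remaining cases the best constant is $\e^{-\kappa_*+o(1)}$, where $\kappa_*=(ms-2d(m-1))/(2-m)$, and networks with vanishing loss produce a spurious Dirac mass from the initial datum of every smooth positive solution. We also show that the Kullback--Leibler version of the bound is false for the Keller--Segel system when $d\ge3$, and we prove an error bound for solutions with free boundaries.
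\end{abstract}

\maketitle

\section{Introduction}

We study the aggregation-diffusion equation
\begin{equation}\label{pde}
\partial_t\rho=\nabla\cdot[\rho\nabla(H'(\rho)+V+W*\rho)],\qquad \rho(0)=\rho_0,
\end{equation}
on the torus $\Omega=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Here $\rho$ is a probability density and $V$ is smooth. The internal energy is $H(\rho)=\rho\log\rho-\rho$ for $m=1$ and $H(\rho)=\rho^m/(m-1)$ for $m>1$, so the diffusion term is $\Delta\rho^m$. The interaction is attractive and singular. Near the origin, up to a smooth term,
\[
\nabla W(x)=\chi\,\frac{x}{|x|^{s+2}},\qquad \chi>0,\quad 0\le s<d .
\]
The Newtonian case $s=d-2$ is the Patlak--Keller--Segel model of chemotaxis. Since $\chi$ is arbitrary, normalizing the mass is no restriction.

Li and Liu \cite{LL} recently derived a mesh-free solver for \eqref{pde} from the Onsager principle. A neural velocity field $v$ transports $\rho_0$ to a density $\rho_v$, and $v$ is trained to minimize
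\begin{equation}\label{loss}
J_\e(v)=\frac12\int_0^T\!\!\int_\Omega\rho_v\,|v+\nabla\mu_\e[\rho_v]|^2\,dx\,dt,\qquad
\mu_\e[\rho]=H'(\rho)+V+W_\e*\rho .
\end{equation}
In the blob kernel $W_\e$, the distance $|x|$ is replaced by $(|x|^2+\e^2)^{1/2}$. Losses of this type also underlie self-consistency methods \cite{Shen,LHS} and score-based transport \cite{BV,LWX}. For $m=1$, \eqref{loss} is the control form of the Dawson--G\"artner action \cite{DG}.

A field with zero loss gives the solution. Training only produces a small loss, and it gives no bound on the derivatives of the network. The method therefore needs an error estimate whose constant depends neither on $v$ nor on $\e$.

The Kullback--Leibler (KL) estimate of \cite[Theorem 3.5]{LL} concerns $m=1$, and its constant depends on $\|\nabla\cdot v\|_{L^\infty}$. The porous-medium case is left open there, and the Keller--Segel kernel is treated at fixed $\e$ \cite[Remarks 3.7 and 5.3]{LL}. Shen and Wang \cite{SW} proved network-independent KL estimates for $m=1$ with bounded, Biot--Savart and \emph{repulsive} Coulomb kernels. A posteriori estimates for mesh-based Keller--Segel schemes \cite{GKw,GKo} use other residuals and involve norms of the computed solution. Two further lines of work are close to ours.
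\begin{itemize}
\item \emph{Relative free energy.} For singular attraction, this method has been applied to logarithmic kernels below the critical coupling \cite{BJW,CRS}, and to Newtonian and Riesz kernels with $m\ge1+s/d$ and small coupling \cite{LT,ACC}. We use it in Theorem~\ref{thm:ent}. It cannot give the full answer, because for the three-dimensional Keller--Segel system the loss does not control the entropy at all.
\item \emph{Concentration.} Point masses formed after blow-up in regularized planar Keller--Segel models are studied in \cite{Vel,DS}. Without diffusion, the Newtonian singularity is a borderline for particle approximations \cite{NS}. The point masses found here appear while the true solution is smooth, and at vanishing cost.
\end{itemize}

Set
\begin{equation}\label{exps}
m_c=\frac{2d}{2d-s},\qquad \kappa_*=\frac{ms-2d(m-1)}{2-m}\quad\text{for }1\le m<m_c .
\end{equation}
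Thus $m_c<2$ is the Hardy--Littlewood--Sobolev exponent, which also appears in \cite{CLW}, and $\kappa_*>0$. Our contributions are the following.
\begin{itemize}
\item \textbf{Sharp Criterion:} The loss bounds the squared Hellinger error uniformly in $v$ and $\e$ if and only if $s\le d-2$ or $m\ge m_c$ (Theorem~\ref{thm:main}).
\item \textbf{Sharp Training Tolerance:} In all other cases, a loss below $c\,\e^{\kappa_*}$ still guarantees accuracy. For every $\kappa<\kappa_*$, a loss below $\e^{\kappa}$ is compatible with a spurious Dirac mass whose size does not tend to zero with $\e$ (Theorem~\ref{thm:collapse}).
\item \textbf{Failure of KL Control:} For the unregularized Keller--Segel system with $d\ge3$, the loss can tend to zero while the KL divergence tends to infinity (Theorem~\ref{thm:KL}).
\item \textbf{Free Boundaries:} For $s\le d-2$ and every $m\ge1$, the loss controls the distance to any bounded weak solution (Theorem~\ref{thm:weak}).
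\end{itemize}

Section~2 fixes the setting. Section~3 contains the stability estimates, and Section~4 the counterexamples. Section~5 combines them into the main theorem. The longer proofs are collected in Appendix~\ref{app}.

\paragraph{\bf Notation.}
Integrals are over $\Omega$ unless indicated, $\|\cdot\|_q$ is the $L^q$ norm, and $q'$ is the conjugate exponent. We write $|x|$ for the periodic distance to $0$, $B_R=\{|x|<R\}$, and $\jx=(|x|^2+\e^2)^{1/2}$. The Hellinger distance and the relative entropy are
\[
d_H^2(\rho,\br)=\int(\sqrt\rho-\sqrt{\br})^2,\qquad
\cH(\rho|\br)=\int\big[H(\rho)-H(\br)-H'(\br)(\rho-\br)\big].
\]
Then $\|\rho-\br\|_1\le2d_H$, and $\cH$ is the KL divergence when $m=1$. Constants $c,C>0$ may depend on the equation, on $T$, on the exact solution and on fixed auxiliary parameters. They never depend on $v$ or $\e$.

\section{Variational Formulation}

Let $g_\e=\jx^{-s}/s$ if $s>0$ and $g_\e=-\log\jx$ if $s=0$. Let $\zeta$ be a smooth radial cutoff, equal to $1$ on $B_{1/4}$ and supported in $B_{1/3}$. We set
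\[
W_\e=-\chi\zeta g_\e+W_{\rm reg},\qquad W=W_0,
\]
where $W_{\rm reg}$ is smooth and even. This includes the periodic Green function and the periodic Riesz potentials. We have
\begin{equation}\label{kernel}
\nabla g_\e=-\frac{x}{\jx^{s+2}},\qquad
\Delta g_\e=\frac{1}{\jx^{s+2}}\Big[(s+2)\frac{|x|^2}{\jx^2}-d\Big],\qquad
|\nabla^jW_\e|\le \frac{C_j}{\jx^{s+j}}\quad(j\ge1).
\end{equation}
For smooth $f$, $\nabla W_0*f$ means $W_0*\nabla f$.

A velocity field $v$ is \emph{admissible} if it is smooth on $[0,T]\times\Omega$ apart from finitely many jumps in time. Its density $\rho=\rho_v$ solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\rho(0)=\rho_0$. Except in Theorem~\ref{thm:weak}, we make the following assumption.

\begin{assumption}\label{ass}
Equation \eqref{pde} has a smooth, strictly positive solution $\rho^*$ on $[0,T]\times\Omega$.
\end{assumption}

We call \eqref{pde} with kernel $W_\e$ the \emph{regularized equation}. For $\e>0$ it has a global smooth positive solution for every smooth positive datum. Indeed, the mass bounds all spatial derivatives of the drift, the maximum principle then bounds the density from above and below on finite time intervals, and classical quasilinear theory \cite{LSU} applies.

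Put $\beta_\e=\|W_\e-W_0\|_1$. Then $\beta_0=0$ and $\beta_\e\le C\e^{\min(2,d-s)}|\log\e|$ for small $\e>0$.

\begin{proposition}\label{prop:ref}
There is $\e_0\in(0,\frac14)$ such that, for $0\le\e\le\e_0$, the solution $\rho_\e^*$ of the regularized equation with datum $\rho_0$ satisfies $\rho^*_\e\ge c$ and $\sup_{t\le T}\|\rho^*_\e-\rho^*\|_{C^2}\le C\beta_\e$.
\end{proposition}

See Appendix~\ref{app} for the proof. From now on $0\le\e\le\e_0$, and we abbreviate
\[
\br=\rho^*_\e,\quad \bar v=-\nabla\mu_\e[\br],\quad h=\rho/\br,\quad f=\rho-\br,\quad r=v+\nabla\mu_\e[\rho].
\]
The field $\bar v$ is bounded in $C^1(\Omega)$ uniformly in $t$ and $\e$. Subtracting the two velocities gives
\begin{equation}\label{diff}
v-\bar v=r-m\br^{\,m-1}h^{m-2}\nabla h-(h^{m-1}-1)\nabla H'(\br)-\nabla W_\e*f .
\end{equation}

\section{Theoretical foundations}

The results of this section hold for either sign of $\chi$.

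\subsection{Control of the Hellinger distance}
If $s\le d-2$, then \eqref{kernel} gives
\begin{equation}\label{measure}
\|\nabla W_\e\|_1+\|\Delta W_\e\|_{\mathcal M}\le C,
\end{equation}
where $\|\cdot\|_{\mathcal M}$ is the total variation norm of a measure. To exploit this, we truncate the entropy. Truncated entropies have been used for weak--strong uniqueness in reaction-diffusion systems \cite{Fi} and for renormalization in the planar Keller--Segel system \cite{EM}. Here the truncation ensures that the interaction is tested against a bounded function.

\begin{theorem}\label{thm:hell}
Let $s\le d-2$ and $m\ge1$. Every admissible $v$ satisfies
\[
\sup_{t\le T}d_H^2(\rho_v,\rho^*_\e)\le CJ_\e(v).
\]
\end{theorem}

\begin{proof}
Let $\phi(h)=h\log h-h+1$ on $[\frac12,2]$, continued affinely as a $C^1$ function on $[0,\infty)$. Then $w:=h\phi'(h)-\phi(h)$ is the truncation of $h-1$ to $[-\frac12,1]$. Put $\Phi=\int\phi(h)\br$ and write $f=\br w+f_1$. Since $\phi(h)$ is comparable to $\min(|h-1|^2,|h-1|)$,
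\[
d_H^2(\rho,\br)+\|w\|_2^2+\|f_1\|_1\le C\Phi .
\]
The two continuity equations give
\[
\dot\Phi=\int\rho v\cdot\nabla\phi'(h)-\int\br\bar v\cdot\nabla w=\int\br\,\nabla w\cdot(v-\bar v).
\]
We insert \eqref{diff}. Where $\nabla w\ne0$ we have $h=1+w\in[\frac12,2]$, so $|h^{m-1}-1|\le C|w|$ and $\br\le2\rho$ there. Applying Young's inequality to the local terms and integrating the nonlocal term by parts, we get
\[
\dot\Phi\le-c\|\nabla w\|_2^2+C\|w\|_2^2+C\int\rho|r|^2+\int w\,\big(\nabla\br\cdot\nabla W_\e*f+\br\,\Delta W_\e*f\big).
\]
By \eqref{measure}, both convolutions are bounded on $L^2$ and on $L^1$. The last integral is therefore at most $C(\|w\|_2^2+\|w\|_\infty\|f_1\|_1)\le C\Phi$. Since $\Phi(0)=0$, Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{remark}[No-flux boundary conditions]\label{rem:bdry}
The theorem also holds in a bounded convex domain, with kernel $W=-\chi g_\e$, $v\cdot\mathbf n=0$, and a positive no-flux solution $\br$ that is $C^1$ up to the boundary. The only new term is $-\int_{\partial\Omega}\br w\,\partial_{\mathbf n}W*f$. By convexity, $|\partial_{\mathbf n}W(x-y)|\le C(x-y)\cdot\mathbf n(x)\,|x-y|^{-d}$. The integral of this bound in $x\in\partial\Omega$ is a fixed multiple of a solid angle, and its integral in $y\in\Omega$ is bounded. By Schur's test the new term is at most $C(\|w\|_{L^2(\partial\Omega)}\|w\|_2+\|f_1\|_1)$. The trace inequality bounds this by $c\|\nabla w\|_2^2+C\Phi$.
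\end{remark}

\subsection{Control of the relative entropy}
Let $\delta_\e=1$ if $m\ge m_c$, and $\delta_\e=\e^{\kappa_*}$ if $m<m_c$.

\begin{theorem}\label{thm:ent}
Let $0\le s<d$ and $m\ge1$. There are $c,C>0$ such that every admissible $v$ with $J_\e(v)\le c\,\delta_\e$, $\delta_\e>0$, satisfies
\[
\sup_{t\le T}\big[\cH(\rho_v|\rho^*_\e)+d_H^2(\rho_v,\rho^*_\e)\big]\le CJ_\e(v).
\]
\end{theorem}

\subsection{Solutions with vacuum}
When $m>1$, solutions may have free boundaries, so we now drop Assumption~\ref{ass}. As in \cite{LL}, the computation starts from a positive approximation of the datum.

\begin{theorem}\label{thm:weak}
Let $s\le d-2$ and $m\ge1$. Let $\rho^*$ be a distributional solution of \eqref{pde} on $[0,T]$ with $0\le\rho^*\le K/2$. Let an admissible $v$ transport a smooth positive probability density $\rho(0)\le K/2$ to $\rho(t)$. Then, for $0\le\e\le\frac14$, the $1$-Wasserstein distance satisfies
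\[
\sup_{t\le T}\mathcal W_1^2(\rho,\rho^*)\le C\big(J_\e(v)+\e^2+\|\rho(0)-\rho_0\|_{H^{-1}}^2\big)^{\exp(-CT)} .
\]
The constant depends on the two densities only through $K$.
\end{theorem}

Theorems~\ref{thm:ent} and \ref{thm:weak} are proved in Appendix~\ref{app}.

\section{Spurious Collapse}

In this section $\chi>0$ and $1\le m<m_c$, so $s>0$ and $m<2$. Put
\[
a_*=\frac{s+\kappa_*}{2}=\frac{s-d(m-1)}{2-m}\le s .
\]
The following heuristic motivates the construction. A cluster of mass $M$ and radius $\e$ has interaction energy of order $M^2\e^{-s}$ and total pressure of order $M^m\e^{-d(m-1)}$. They balance at $M=\e^{a_*}$, where both equal $\e^{\kappa_*}$. This is the price of a cluster that holds itself together. Such a cluster captures whatever diffuses to within distance $M^{1/s}$. Smoluchowski's capture rate then suggests $\dot M\approx M^{(d-2)/s}$. This equation has a nonzero solution starting from $M=0$ exactly when $s>d-2$.

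\subsection{Nucleation}
Fix a smooth radial probability density $\varphi$ that is supported in the unit ball and is a positive constant on the ball of radius $\frac12$. Let $\varphi_R=R^{-d}\varphi(\cdot/R)$.

\begin{lemma}\label{lem:seed}
Let $0<M_0\le\frac12$, $0<R\le\frac18$ and $A=1+M_0R^{-s}+(M_0R^{-d})^{m-1}$. For every $t_1\in[2/A,T]$ there is an admissible $v$ on $[0,t_1]$ such that
\[
\rho_v(t_1)=(1-M_0)\br(t_1)+M_0\varphi_R,\qquad \int_0^{t_1}\!\!\int\rho_v|r|^2\le CM_0A\log\frac1R .
\]
Here $C$ is independent of $M_0$, $R$ and $t_1$.
\end{lemma}

\subsection{Accretion}

\begin{theorem}\label{thm:collapse}
Let $s>d-2$, $1\le m<m_c$, $0<\kappa<\kappa_*$ and $\gamma>s/(s+2-d)$. There are $c,t_0>0$ and, for all small $\e>0$, admissible fields $v_\e$ such that $J_\e(v_\e)\le\e^\kappa$ and
\[
\liminf_{\e\to0}\ \sup_{X\in\Omega}\int_{|x-X|<\e}\rho_{v_\e}(t,x)\,dx\ \ge\ c\,t^\gamma\qquad\text{for every }t\in(0,t_0].
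\]
\end{theorem}

After planting a seed, we let the regularized equation run, which costs nothing. The difficulty is to show that the moving seed survives and grows, without symmetry or a comparison principle. We do this with a single functional.

Fix $a<a_*$ and $a'>0$ with $2a-s-da'>\kappa$, and put $M_0=\e^a$. Fix $\theta=1-1/\gamma\in(\frac{d-2}s,1)$ and numbers $p\ge4$, $L\ge1$ with
\begin{equation}\label{params}
\frac dp<\min(1,d-s),\qquad (s+2)\frac{L^2}{1+L^2}>d .
\end{equation}
For a large even integer $N$, let $\sigma_1$ be smooth and nondecreasing on $[0,\infty)$, with $\sigma_1(z)=(z/2L)^N$ for $z\le L$ and $\sigma_1(z)=1$ for $z\ge2L$.

Let $\rho$ be a smooth positive solution of the regularized equation with unit mass. For a center $X$, set
\[
\sigma=\sigma_1(|x-X|/\e),\qquad \rho_c=(1-\sigma)\rho,\qquad u=\sigma h,\qquad U_c=-\nabla W_\e*\rho_c .
\]
Thus $\rho=\rho_c+u\br$ is split into a core and a background. We move the center by the smooth ordinary differential equation $\dot X=U_c(t,X)$. Define
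\[
M=\int\rho_c,\qquad \widetilde M=\int(1-\sigma^p)\rho,\qquad F_q=\int u^q\br,\qquad y=2-F_p-F_{3-m}.
\]
Then $M\le\widetilde M\le pM$. Since $\int u\br=1-M$,
\begin{equation}\label{ydef}
y=(p+3-m)M-\cA,\qquad \cA:=\sum_{q\in\{3-m,\,p\}}\int\big(u^q-1-q(u-1)\big)\br ,
\end{equation}
and $\cA$ is comparable to $\|u-1\|_2^2+\|u-1\|_p^p$. A positive lower bound on $y$ therefore bounds the core mass from below and the background from above.

\begin{lemma}\label{lem:grow}
Let $N$ be sufficiently large and then $\e$ sufficiently small. At every time $t\le T$ at which $y+\widetilde M\ge M_0/2$,
\[
\dot y\ge cM^\theta-CM,\qquad \frac d{dt}(y+\widetilde M)\ge-C,\qquad \int_{|x-X|<\e}\rho\ge \frac M2 .
\]
\end{lemma}

Lemmas~\ref{lem:seed} and \ref{lem:grow} are proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
\textbf{Step 1.} Apply Lemma~\ref{lem:seed} with $R=\e^{1+a'}$ and $t_1=2/A$. Since $a<a_*\le s$, we have $(M_0\e^{-d})^{m-1}\le M_0\e^{-s}\to\infty$. Hence $t_1\to0$ and $M_0A\le3\e^{2a-s-da'}$, so the cost is at most $\e^\kappa$ for small $\e$. On $[t_1,T]$, let $\rho$ solve the regularized equation and take $v_\e=-\nabla\mu_\e[\rho]$. This adds nothing to the loss.

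Take $X(t_1)=0$ and $Na'\ge d(1+a')$. Then $\sigma M_0\varphi_R\le C$. So at time $t_1$ the function $u$ is bounded, and it equals $1-M_0$ outside $B_{2L\e}$. Therefore $M=M_0+O(\e^d)$ and $\cA=O(M_0^2+\e^d)$. By \eqref{ydef}, $y(t_1)\ge M_0$.

\textbf{Step 2.} With the constants of Lemma~\ref{lem:grow}, fix $M_1>0$ such that $CM\le\frac c2M^\theta$ for $M\le M_1$. Let $t_2$ be the first time at which $M=M_1$, or $t_2=T$ if there is none. On $[t_1,t_2]$, as long as $y\ge M_0/2$, we have $\dot y\ge\frac c2M^\theta\ge c'y^\theta$. Thus $y$ increases throughout this interval, and there
\[
(p+3-m)M\ge y\ge c''(t-t_1)^\gamma .
\]
If $t_2<T$, then $y+\widetilde M\ge M_1$ at $t_2$. The second inequality of the lemma keeps $y+\widetilde M\ge M_1/2$ for a further time $M_1/2C$, or until $T$. During that time $(2p+3-m)M\ge M_1/2$.

In both cases $M(t)\ge c(t-t_1)^\gamma$ for $t_1\le t\le t_0:=\min(T,M_1/2C)$, with a new $c$. The third inequality of the lemma completes the proof.
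\end{proof}

\subsection{Failure of KL control}
The next theorem shows that the Hellinger distance in Theorem~\ref{thm:hell} cannot be replaced by the relative entropy, even without regularization.

\begin{theorem}\label{thm:KL}
Let $d\ge3$, $s=d-2$ and $1\le m<2d/(d+2)$. There are admissible fields $v_k$ such that $J_0(v_k)\to0$ and $\cH(\rho_{v_k}(T)|\rho^*(T))\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app}. Together with Theorem~\ref{thm:ent}, this shows that for Newtonian attraction a small loss controls the relative entropy exactly when $m\ge2d/(d+2)$. For linear diffusion, this means exactly when $d=2$.

\section{Error Analysis}

Let $\mathsf C(\e)$ be the smallest constant such that
\[
\sup_{t\le T}d_H^2(\rho_v,\rho^*_\e)\le\mathsf C(\e)\,J_\e(v)\qquad\text{for all admissible }v .
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0\le s<d$, $m\ge1$ and $\chi>0$, and let Assumption~\ref{ass} hold.
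\begin{itemize}
\item[(a)] If $s\le d-2$ or $m\ge m_c$, then $\mathsf C(\e)$ is bounded on $[0,\e_0]$. Every admissible $v$ satisfies
\begin{equation}\label{total}
\sup_{t\le T}d_H^2(\rho_v,\rho^*)\le C\big(J_\e(v)+\beta_\e^2\big).
\end{equation}
\item[(b)] If $s>d-2$ and $m<m_c$, then
\[
\mathsf C(\e)=\e^{-\kappa_*+o(1)}\qquad\text{as }\e\downarrow0 .
\]
For $\e>0$, estimate \eqref{total} holds whenever $J_\e(v)\le c\,\e^{\kappa_*}$. For every $\kappa\in(0,\kappa_*)$ there are $t_0>0$ and fields $v_\e$ with $J_\e(v_\e)\le\e^\kappa$ such that, for every $t\in(0,t_0]$, each weak limit point of $\rho_{v_\e}(t)$ as $\e\downarrow0$ has an atom.
\end{itemize}
\end{theorem}

\begin{proof}
If $J_\e(v)>c\,\delta_\e$, then $d_H^2\le2\le2J_\e(v)/(c\,\delta_\e)$. Theorem~\ref{thm:ent} covers all other fields, so $\mathsf C(\e)\le C/\delta_\e$. With Theorem~\ref{thm:hell}, this proves the upper bounds on $\mathsf C(\e)$. Proposition~\ref{prop:ref} gives $d_H(\rho^*_\e,\rho^*)\le C\beta_\e$, and both assertions about \eqref{total} follow from the triangle inequality.

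Theorem~\ref{thm:collapse} and the compactness of $\Omega$ give the atoms. Since $\rho^*_\e$ is uniformly bounded, that theorem also gives $d_H(\rho_{v_\e},\rho^*_\e)\ge c$ at time $t_0$. Hence $\mathsf C(\e)\ge c_\kappa\e^{-\kappa}$ for every $\kappa\in(0,\kappa_*)$ and all small $\e$.
\end{proof}

\begin{corollary}[Convergence of trained networks]
Consider $\tanh$ networks $v_\theta$ of arbitrary width with inputs $(t,\cos2\pi x_i,\sin2\pi x_i)$. For each $\e\le\e_0$, the infimum of $J_\e$ over these networks is zero. Moreover, the following are equivalent.
\begin{itemize}
\item[(i)] Whenever $\e_k\downarrow0$ and $J_{\e_k}(v_{\theta_k})\to0$, the densities converge weakly to $\rho^*(t)$ for every $t\le T$.
\item[(ii)] $s\le d-2$ or $m\ge m_c$.
\end{itemize}
In that case the convergence holds in $L^1$, uniformly in time.
\end{corollary}

\begin{proof}
Fix $\e$. Gr\"onwall's inequality along characteristics shows that $\rho_v\in C([0,T];C^1)$ depends continuously on the admissible field $v\in L^2(0,T;C^2)$. The same is then true of $J_\e(v)$. Networks with $\tanh$ activation approximate smooth functions in $C^2$ on compact sets \cite{Ho}, so they are dense in $L^2(0,T;C^2)$. We may therefore approximate both $\bar v$ and the fields $v_\e$ by networks, and apply Theorem~\ref{thm:main}.
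\end{proof}

\begin{remark}[Monte Carlo sampling]
Let $\e>0$. Estimate \eqref{loss} along $N_p\ge2$ independent exact trajectories, computing the force on each as the average over the other $N_p-1$. Conditioning on one trajectory and applying Jensen's inequality shows that the expected sampled loss is at least $J_\e(v)$. So \eqref{total} also holds with the expected sampled loss in place of $J_\e(v)$. In case (a) this requires no relation between $N_p$ and $\e$.
\end{remark}

\section{Conclusion and Outlook}

The regularized Onsager loss controls the error uniformly when the attraction is at most Newtonian, or when the diffusion exponent is at least $m_c$. In the first case a small cluster cannot grow quickly. In the second it cannot be created cheaply. Otherwise the training tolerance must be tied to the regularization through the exponent $\kappa_*$, which equals $s$ for linear diffusion.

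Our analysis is continuous in time, and the constants depend on the exact solution. We prove that inaccurate near-minimizers exist, not that a given optimizer finds them. Two questions remain open. One is whether $\mathsf C(0)$ is finite in case (b), since our construction uses $\e>0$ to hold the cluster. The other is whether Theorem~\ref{thm:KL} extends to $s<d-2$ and $m<m_c$.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
We use parabolic H\"older spaces on $[0,T]\times\Omega$. Let $\mathsf X=\{f\in C^{5/4,5/2}:f(0)=0\}$ and $\mathsf Y=C^{1/4,1/2}$. With $\rho=\rho^*+f$, the map
\[
(K,f)\mapsto\partial_t\rho-\Delta\rho^m-\nabla\cdot(\rho\nabla V+\rho\,K*\nabla\rho)
\]
is $C^1$ from a neighborhood of $(W_0,0)$ in $L^1\times\mathsf X$ to $\mathsf Y$, and it vanishes at that point. Its derivative in $f$ there is
\[
f\mapsto\mathcal Lf-\nabla\cdot(\rho^*W_0*\nabla f),
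\]
where $\mathcal L$ is a local, uniformly parabolic operator with smooth coefficients. By Schauder theory, $\mathcal L:\mathsf X\to\mathsf Y$ is an isomorphism.

The kernel $W_0$ is an $L^1$ limit of smooth kernels. The nonlocal term is therefore a norm limit of compact operators, and hence compact. For the same reason, $\|W_0*\nabla f\|_2\le\eta\|\nabla f\|_2+C_\eta\|f\|_2$ for every $\eta>0$. The $L^2$ energy estimate then shows that the derivative is injective. By the Fredholm alternative it is an isomorphism. The implicit function theorem gives $\|\rho^*_\e-\rho^*\|_{\mathsf X}\le C\beta_\e$ for small $\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
We combine the relative energy identity of \cite{LT,ACC} with the short-range splitting of \cite{BJW}.

\textbf{Step 1. Coercivity.} Write $\cH=\cH(\rho|\br)$, $f_1=f\mathbf 1_{\{h>2\}}$ and $f_2=f-f_1$. Then $|f_2|\le C$, and
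\[
\|f_2\|_2^2+\int\big(f_1^m+f_1\log(e+f_1)\big)+\|f\|_1^2+d_H^2(\rho,\br)\le C\cH .
\]
Let $k=\jx^{-s}$ if $s>0$ and $k=\log_+(1/|x|)$ if $s=0$. For $\ell\le\frac14$,
\[
Q:=\iint_{|x-y|<\ell}k(x-y)|f(x)||f(y)|\le C\|k\|_{L^1(B_\ell)}\big(\|f_2\|_2^2+\|f_1\|_1\big)+\int f_1\,k*f_1 .
\]
Assume $\cH\le1$. We bound the last term in three cases.
\begin{itemize}
\item If $s>0$ and $m\ge m_c$, the Hardy--Littlewood--Sobolev inequality bounds it by $C\|f_1\|_{m_c}^2\le C\cH^{2/m_c}$.
\item If $s=0$, we use $f_1k\le f_1\log(f_1/\cH)+\cH e^{k}$ and $e^k\in L^1$. This gives $\|k*f_1\|_\infty\le C\cH\log(e/\cH)$, so the term is at most $C\cH^2\log(e/\cH)$.
\item If $m<m_c$, Young's convolution inequality bounds it by
\[
\|k\|_{m'/2}\|f_1\|_m^2\le C\e^{2d/m'-s}\cH^{2/m}=C\cH\,(\cH\e^{-\kappa_*})^{(2-m)/m}.
\]
\end{itemize}
Also $\|k\|_{L^1(B_\ell)}\to0$ as $\ell\to0$, uniformly in $\e$. So for every $\eta>0$ there are $\ell,c_0>0$, independent of $\e$, such that
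\begin{equation}\label{coerc}
\cH\le c_0\delta_\e\quad\Longrightarrow\quad Q\le\eta\cH .
\end{equation}

\textbf{Step 2. Evolution.} Let $S=\zeta(\cdot/\ell)W_\e$. Then $|S|+|x||\nabla S|\le Ck\mathbf 1_{B_\ell}$ with $C$ independent of $\ell$, and $\|\nabla(W_\e-S)\|_\infty\le C_\ell$. Set
\[
\mathcal E=\cH+\tfrac12\int f\,S*f,\qquad \nu=H'(\rho)-H'(\br)+S*f,\qquad \tilde r=r-\nabla(W_\e-S)*f .
\]
Then $v-\bar v=\tilde r-\nabla\nu$. The continuity equations give
\begin{align*}
\dot{\mathcal E}&=\int\rho v\cdot\nabla\nu-\int\br\bar v\cdot\nabla\big(H''(\br)f+S*f\big)\\
&=\int\rho\nabla\nu\cdot(\tilde r-\nabla\nu)-\int\big(\rho^m-\br^{\,m}-m\br^{\,m-1}f\big)\nabla\cdot\bar v\\
&\qquad+\frac12\iint(\bar v(x)-\bar v(y))\cdot\nabla S(x-y)f(x)f(y).
\end{align*}
The first term is at most $\frac14\int\rho|\tilde r|^2\le\frac12\int\rho|r|^2+C_\ell\|f\|_1^2$. In the second, the bracket is $m-1$ times the integrand of $\cH$. The third is at most $CQ$.

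Choose $\eta$ in \eqref{coerc} so small that $\mathcal E\ge\cH/2$ whenever $\cH\le c_0\delta_\e$. As long as $\cH\le c_0\delta_\e$, we obtain $\dot{\mathcal E}\le\frac12\int\rho|r|^2+C\mathcal E$, and hence $\cH\le2e^{CT}J_\e(v)$. If $2e^{CT}J_\e(v)<c_0\delta_\e$, continuity extends this bound to $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For two bounded densities one can use Yudovich's argument in $H^{-1}$, as in \cite{BRB}. Here $\rho$ has no uniform bound, so we also track its excess mass.

Let $\phi$ be smooth and convex, with $\phi=0$ on $[0,K]$ and $\phi'=1$ on $[2K,\infty)$. Put
\[
\hat\rho=\rho-\phi(\rho),\qquad \psi=\rho\phi'(\rho)-\phi(\rho),\qquad f=\hat\rho-\rho^*,\qquad \xi=(1-\Delta)^{-1}f .
\]
Then $0\le\hat\rho\le2K$, $0\le\psi\le2K\mathbf 1_{\{\rho>K\}}$ and $\|\nabla\xi\|_\infty\le C$. For a small $\eta>0$ let
\[
z=\tfrac12\|\xi\|_{H^1}^2+\eta\int\phi(\rho).
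\]
By interpolation, there is $z_0(\eta)\in(0,e^{-2})$ such that $z\le z_0$ implies $|\xi|\le\eta/2$. We work at such times.

Let $b=-\nabla(V+W_\e*\rho)$ and $b^*=-\nabla(V+W_0*\rho^*)$. Since $f\in L^\infty_tL^2_x$ and $\partial_tf\in L^\infty_tH^{-2}_x$, the function $z$ is absolutely continuous, and
\[
\dot z=\int(-\nabla\rho^m+\rho b+\rho r)\cdot\big[(1-\phi')\nabla\xi+(\eta-\xi)\phi''\nabla\rho\big]-\int(\rho^*)^m\Delta\xi-\int\rho^*b^*\cdot\nabla\xi .
\]

\textbf{Step 1. Residual and diffusion.} The terms containing $r$, together with $-\int(\eta-\xi)\phi''\nabla\rho^m\cdot\nabla\rho$, are at most $C\int\rho|r|^2+Cz$ by Young's inequality.

The other diffusion terms equal $\int P\Delta\xi=\int P(\xi-f)$, where
\[
P=\int_{\rho^*}^{\rho}(1-\phi'(\lambda))\,m\lambda^{m-1}\,d\lambda .
\]
Since $f=\int_{\rho^*}^\rho(1-\phi')$, we have $P^2\le CPf$ everywhere and $Pf\ge c$ on $\{\rho>K\}$. These terms are therefore at most $-c|\{\rho>K\}|+Cz$, with $c$ independent of $\eta$.

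\textbf{Step 2. Drift.} We use $\rho\phi''\nabla\rho=\nabla\psi$ and $\rho(1-\phi')+\psi=\hat\rho$. After an integration by parts, the drift terms equal
\[
-\int(\eta-\xi)\psi\,\nabla\cdot b+\int\hat\rho\,(b-b^*)\cdot\nabla\xi+\int fb^*\cdot\nabla\xi .
\]
By \eqref{measure}, $\nabla\cdot b$ is a bounded function plus a function with $L^1$ norm at most $C\int\phi(\rho)$. The first term is thus at most $C\eta|\{\rho>K\}|+Cz$. We fix $\eta$ so that Step 1 absorbs its first part.

For the second term, write
\[
b^*-b=\nabla W_\e*f+\nabla W_\e*\phi(\rho)+\nabla(W_\e-W_0)*\rho^* .
\]
By \eqref{measure} and Plancherel's identity, $\|\nabla W_\e*f\|_2\le C\|\xi\|_{H^1}$. Also $\|\nabla W_\e*\phi(\rho)\|_1\le Cz$. Finally $|\nabla(W_\e-W_0)|\le C\min(|x|^{1-d},\e^2|x|^{-1-d})$, which has $L^1$ norm at most $C\e$. So the second term is at most $C(z+\e^2)$.

In the third term we put $f=\xi-\Delta\xi$ and integrate by parts. The field $b^*$ is a gradient with bounded divergence, so the Calder\'on--Zygmund inequality gives $\|\nabla b^*\|_q\le Cq$ for $q\ge2$. The term is at most $Cz+C\int|\nabla b^*||\nabla\xi|^2\le Cz+Cqz^{1-1/q}$. We take $q=\log(1/z)$.

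\textbf{Step 3. Conclusion.} While $z\le z_0$, we have
\[
\dot z\le C\int\rho|r|^2+C\e^2+Cz\log(1/z).
\]
Let $E=z(0)+C(J_\e(v)+T\e^2)$. If $E$ is small, Osgood's lemma and continuity give $z\le E^{\exp(-CT)}$ on $[0,T]$. The theorem follows because $\mathcal W_1(\rho,\rho^*)\le C(\|\xi\|_{H^1}+\int\phi(\rho))\le C\sqrt z$. If $E$ is not small, it follows because $\mathcal W_1$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Take $\rho=(1-\alpha)\br+\alpha\varphi_b$, where $\alpha(t)$ and $b(t)$ are chosen as follows. Until time $t_1-2/A$, $\alpha=0$ and $b=\frac14$. During the next interval of length $1/A$, $\alpha$ increases linearly to $M_0$. During the last interval of length $1/A$, $b^2$ decreases linearly to $R^2$. Over these two intervals,
\begin{equation}\label{speeds}
|\dot\alpha|\le M_0A,\qquad |\dot b|\le \frac Ab,\qquad \int \frac{dt}{b^2}\le \frac CA\log\frac1R .
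\end{equation}
The continuity equation holds with
\[
\rho(v-\bar v)=\alpha\varphi_b\big(x\dot b/b-\bar v\big)+\dot\alpha\nabla\Delta^{-1}(\br-\varphi_b).
\]
Since $\rho\ge c$ and $\rho\ge\alpha\varphi_b$, and $b=\frac14$ when $\dot\alpha\neq0$, we get $\int\rho|v-\bar v|^2\le CM_0A^2b^{-2}$.

Next, $h\ge\frac12$, $h^{m-1}\le CA$ and $\int|\nabla\varphi|^2/\varphi<\infty$. The two diffusion terms in \eqref{diff} therefore have squared $L^2(\rho)$ norm at most
\[
CA^2\int\Big(\frac{|\nabla h|^2}h+|h-1|\Big)\le CM_0A^2b^{-2}.
\]
Finally, $|\nabla W_\e*f|\le CM_0(b+|x|)^{-s-1}$. For $|x|\le2b$ this is seen by putting the derivative on $f$. Since $|x|^{-s}$ is integrable,
\[
\int\rho|\nabla W_\e*f|^2\le C\big(M_0^2b^{-s-2}+M_0^3b^{-2s-2}\big)\le CM_0A^2b^{-2}.
\]
Thus $\int\rho|r|^2\le CM_0A^2b^{-2}$ on the last two intervals, and $r=0$ before them. We conclude by \eqref{speeds}.
\end{proof}

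\begin{proof}[Proof of Lemma~\ref{lem:grow}]
Fix a time as in the statement and translate so that $X=0$. All $o(1)$ terms refer to $\e\to0$ and are uniform over such times. By \eqref{ydef}, the hypothesis implies
\begin{equation}\label{apriori}
M\ge c\,\e^a,\qquad \|u-1\|_2^2+\|u-1\|_p^p\le CM\le C .
\end{equation}
Let $B=B_{2L\e}$. Outside $B$ we have $\sigma=1$, and $|\nabla^j\sigma|\le C\e^{-j}\sigma^{1-j/N}$ for $j=1,2$. For $q\in\{3-m,p\}$, write $\omega=\sigma^q$ and $n_q=q+m-1$, and define
\[
\cD_q=\int\omega h^{n_q-2}|\nabla h|^2,\qquad
\cK_q=M\int\frac{u^q}{\jx^{s+2}},\qquad
\cP_q=\e^{-2}\int_B\sigma^{q-2/N}(h^q+h^{n_q}).
\]
Put $n=n_p$. Since $n_{3-m}=2$ and $\sigma^{n_q}\le\omega$,
\begin{equation}\label{grad}
\|\nabla u\|_2^2+\|\nabla u^{n/2}\|_2^2\le C\sum_q(\cD_q+\cP_q).
\end{equation}
We have $-\nabla W_\e*f=U_c+U_b$, where $U_b=-\nabla W_\e*(\br(u-1))$. By \eqref{params}, $sp'<d$. Hence
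\begin{equation}\label{Ub}
\|U_b\|_\infty\le C\e^{-1}\big\||x|^{-s}\big\|_{p'}\|u-1\|_p\le C\e^{-1}.
\end{equation}

\textbf{Step 1. The core acts as a point mass.} By \eqref{apriori}, $\int_Bu\le C\e^{d/p'}\le C\e^s=o(M)$. For each fixed $\eta>0$, $\sigma$ is bounded below on $\{|x|\ge\eta\e\}$, so $\int_{|x|\ge\eta\e}\rho_c=o(M)$. This proves the third assertion of the lemma. It also gives
\[
\int_B\rho\le2M,\qquad \int|x|\rho_c=o(\e M).
\]
By \eqref{kernel}, it follows that $|U_c|\le CM\jx^{-s-1}$ and $\nabla U_c=-M\nabla^2W_\e+o(1)M\jx^{-s-2}$. Taking the trace, and integrating from $0$ to $x$, we obtain respectively
\begin{align}
\nabla\cdot(\br U_c)&=\frac{\chi M\br}{\jx^{s+2}}\Big[(s+2)\frac{|x|^2}{\jx^2}-d+o(1)+O(\jx)\Big]&&\text{in }\Omega,\label{divU}\\
U_c-\dot X&=-\frac{\chi M}{\jx^{s+2}}\big(x+o(1)|x|\big)&&\text{in }B.\label{inward}
\end{align}

\textbf{Step 2. Evolution of $F_q$.} Set
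\[
\Theta=q(q-1)\omega h^{q-1}\nabla h+qh^q\nabla\omega=(q-1)\nabla u^q+h^q\nabla\omega .
\]
Since $\partial_t(h^q\br)=qh^{q-1}\partial_t\rho-(q-1)h^q\partial_t\br$,
\[
\dot F_q=\int\br\,\Theta\cdot(v-\bar v)+\int\br h^q\nabla\omega\cdot(\bar v-\dot X).
\]
Here $r=0$, so \eqref{diff} reads
\[
v-\bar v=-m\br^{\,m-1}h^{m-2}\nabla h+U_c+E,\qquad E=U_b-(h^{m-1}-1)\nabla H'(\br).
\]
By Young's inequality, the first part contributes at most $-c\cD_q+C\cP_q$.

By the second formula for $\Theta$, the terms with $U_c$ and $\dot X$ equal
\[
\int\br h^q\nabla\omega\cdot(U_c-\dot X)-(q-1)\int u^q\,\nabla\cdot(\br U_c).
\]
By \eqref{divU} and \eqref{inward}, this is at most
\[
-\chi M\int\frac{\br u^q}{\jx^{s+2}}\Big[\frac q2\,x\cdot\nabla\log\sigma+(q-1)\Big((s+2)\frac{|x|^2}{\jx^2}-d\Big)-o(1)-C\jx\Big].
\]
The first two terms in the bracket have a sum bounded below by a positive constant. For $|x|\ge L\e$ this follows from \eqref{params}, which is where $s>d-2$ enters. For $|x|\le L\e$ it follows from $x\cdot\nabla\log\sigma=N$, provided $N\ge2d+2$. The region in which $C\jx$ is not small contributes at most $CM\int u^q\le CM$. These terms are therefore at most $-c\cK_q+CM$.

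By \eqref{Ub}, $|E|+|\bar v|\le C(\e^{-1}+h^{m-1})$. Hence the remaining terms that contain $\nabla\omega$ are at most $C\cP_q$. The last term is at most
\[
C\int\omega h^{q-1}|\nabla h||E|\le\eta\cD_q+C_\eta\int\omega h^{q+1-m}|E|^2 .
\]
Since $0\le q+1-m\le q\le n$, we have $\omega h^{q+1-m}\le(1+u)^n$. Outside $B$, $|h^{m-1}-1|\le|u-1|$. Inside $B$, $\omega h^{q+1-m}(h^{m-1}-1)^2\le C(\omega h^{n_q}+1)$. Using $\e^d\le CM$ and taking $\eta$ small, we arrive at
\begin{equation}\label{Fq}
\dot F_q\le-c(\cD_q+\cK_q)+C(\cP_q+\cB+M),\qquad \cB:=\int(1+u)^n\big(|U_b|^2+|u-1|^2\big).
\end{equation}

\textbf{Step 3. The pressure near the core is negligible.} We claim that, if $N$ is large, then for every $\eta>0$ and all sufficiently small $\e$,
\begin{equation}\label{Pq}
\cP_q\le\eta(\cD_q+\cK_q)+\e^d .
\end{equation}
Let $h_0=M\e^{-d}\in[1,\e^{-d}]$ and $k=h/h_0$, so that $\int_Bk\le C\e^d$. The ratio of attraction to pressure is
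\[
\Lambda:=M\e^{-s}h_0^{1-m}=(M\e^{-a_*})^{2-m}\ge c\,\e^{-(2-m)(a_*-a)} .
\]
Let $\delta=2/(qN)$. For $j\in\{q,n_q\}$, define $\alpha_1,\alpha_2$ by
\[
\alpha_1+\alpha_2=1-\delta,\qquad \alpha_1q+\alpha_2(n_q+1/d)=j .
\]
Then $\alpha_2>0$, and $\alpha_1\ge1/(4d)$ for large $N$. Since $\omega^{1-\delta}k^j=(\omega k^q)^{\alpha_1}(\omega k^{n_q+1/d})^{\alpha_2}$, the arithmetic-geometric mean inequality with weights $\alpha_1,\alpha_2,\delta$ gives
\[
\omega^{1-\delta}k^j\le\eta\Lambda\,\omega k^q+\eta\,\omega k^{n_q+1/d}+C_\eta\Lambda^{-N/(8d)} .
\]
Multiply by $\e^{-2}h_0^{n_q}$, integrate over $B$, and add the cases $j=q$ and $j=n_q$. The left side is at least $\cP_q$. The first term on the right gives at most $C\eta\cK_q$. The third gives $o(\e^d)$ once $N$ is large, and the required $N$ does not depend on $\eta$.

For the second term let $Z=\omega^{1/2}h^{n_q/2}$. H\"older's inequality and the Sobolev inequality on $B$ give
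\[
\e^{-2}\int_BZ^2k^{1/d}\le C\e^{-1}\|Z\|_{L^{2d/(d-1)}(B)}^2\le C\int_B\big(|\nabla Z|^2+\e^{-2}Z^2\big)\le C(\cD_q+\cP_q).
\]
Absorbing $C\eta\cP_q$ and renaming $\eta$ proves \eqref{Pq}.

\textbf{Step 4. The self-interaction of the background is of lower order.} We claim that for every $\eta>0$,
\begin{equation}\label{Bq}
\cB\le\eta\big(\|\nabla u\|_2^2+\|\nabla u^{n/2}\|_2^2\big)+C_\eta M .
\end{equation}
Let $Y=(1+u)^{n/2+1}-2^{n/2+1}$. For $\lambda_1,\lambda_2\ge0$ we have $\lambda_1^{n/2}|\lambda_1-\lambda_2|\le|\lambda_1^{n/2+1}-\lambda_2^{n/2+1}|$. In particular, $(1+u)^{n/2}|u-1|\le|Y|$.

Since $\nabla W_\e$ has mean zero, we may subtract $\br(x)(u(x)-1)$ inside the convolution that defines $U_b(x)$. The same elementary inequality and the Lipschitz bound on $\br$ then give
\[
(1+u(x))^{n/2}|U_b(x)|\le C\int\frac{|Y(x-z)-Y(x)|}{|z|^{s+1}}\,dz+C|Y(x)| .
\]
By \eqref{params} we can choose $\nu$ with $\max(0,s+1-d)<\nu<1-d/p$. Since $\|Y(\cdot-z)-Y\|_2\le C|z|^\nu\|Y\|_{H^\nu}$, Minkowski's inequality yields $\cB\le C\|Y\|_{H^\nu}^2$.

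Let $1/p_1=1/2+1/p$. The embedding $W^{1,p_1}\subset H^\nu$ is compact, so $\|Y\|_{H^\nu}\le\eta\|\nabla Y\|_{p_1}+C_\eta\|Y\|_1$. By \eqref{apriori} and $2\le n/2+1\le p$,
\begin{align*}
\|\nabla Y\|_{p_1}&\le C\|1+u\|_p\,\|(1+u)^{n/2-1}\nabla u\|_2\le C\big(\|\nabla u\|_2+\|\nabla u^{n/2}\|_2\big),\\
\|Y\|_1&\le C\int\big(|u-1|+|u-1|^{n/2+1}\big)\le CM^{1/2}.
\end{align*}
This proves \eqref{Bq}.

\textbf{Step 5. Growth.} Let $\mathcal S=\sum_q(\cD_q+\cK_q)$. Combining \eqref{grad}, \eqref{Fq}, \eqref{Pq} and \eqref{Bq}, we find
\begin{equation}\label{ydot}
\dot y\ge c\,\mathcal S-CM,\qquad \|u-1\|_{H^1}^2\le C(\mathcal S+M).
\end{equation}
Let $R_1=M^{1/s}/4$, which lies in $[\e,\frac14]$. If $u\ge\frac12$ on at least half of $B_{R_1}$, then
\[
\cK_p\ge cMR_1^{d-s-2}\ge cM^{(d-2)/s}\ge cM^\theta .
\]
Otherwise $|u-1|\ge\frac12$ on half of $B_{R_1}$. Since $s\theta>d-2$, the Sobolev inequality then gives
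\[
\|u-1\|_{H^1}^2\ge c\|u-1\|^2_{2d/(s\theta)}\ge cR_1^{s\theta}\ge cM^\theta .
\]
In both cases $\mathcal S\ge cM^\theta-CM$. This proves the first assertion.

\textbf{Step 6. Persistence.} The equation gives
\[
\frac{d\widetilde M}{dt}=-\int\rho^m\Delta\sigma^p-\int\rho\nabla\sigma^p\cdot(U_c-\dot X)-\int\rho\nabla\sigma^p\cdot(U_b-\nabla V-\nabla W_\e*\br).
\]
The middle term, with its sign, is nonnegative by \eqref{inward}. By \eqref{Ub}, the other two are bounded below by
\[
-C\e^{-2}\int_B\sigma^{p-2/N}(h^m+h)\ge-C\cP_p-C\e^{d-2}.
\]
We add this to \eqref{ydot} and use \eqref{Pq} with small $\eta$. Since $d\ge2$ and $M\le1$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
We plant a seed shortly before $T$ and let its center fall freely. Let $R\to0$, $\ell=\log(1/R)$ and $M_0=R^{(d-2)/2}/\ell$. Constants do not depend on $R$. Since $m<2d/(d+2)$, there is $c_1>0$ with
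\begin{equation}\label{smallp}
M_0^mR^{-d(m-1)}\le R^{c_1}.
\end{equation}
In Lemma~\ref{lem:seed} we therefore have $A\asymp M_0R^{2-d}$ and $M_0A\asymp\ell^{-2}$, where $\asymp$ means comparable. Apply the lemma with $t_1=T-C_1R^d/M_0$, where $C_1$ is large and fixed. The cost is $O(1/\ell)$.

\textbf{Step 1. Flattening.} Modify the background $(1-M_0)\rho^*(t_1)$ inside $B_R$ by $O(R)$, so that it becomes constant on $B_{R/2}$. This can be done smoothly, preserving its mass and a uniform $C^1$ bound. The total density on $B_{R/2}$ is then a constant $\varrho\asymp M_0R^{-d}$, and $A\asymp\varrho R^2$.

We reach this state by linear interpolation, with a gradient flux, over a time $\asymp1/\varrho$. Its exact length is chosen so that Step 2 ends at time $T$. The term $\iint\rho|v|^2$ is at most $C\varrho R^{d+2}$. The estimates in the proof of Lemma~\ref{lem:seed} give
\begin{equation}\label{frozen}
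\int\rho|\nabla\mu_0[\rho]|^2\le C(1+M_0A^2R^{-2}).
\end{equation}
So this step costs $O(M_0A)$.

\textbf{Step 2. Free fall.} Let $\Gamma$ be smooth and nondecreasing on $[0,1]$, equal to $0$ on $[0,\frac14]$, to $e^{-1/(z-1/4)}$ just to the right of $\frac14$, and to $1$ near $z=1$. Then $G(z)=z\Gamma(z)$ satisfies $0\le G\le\min(z,G')$ and $|G''|\le C(G')^{14/15}$.

Keep the density fixed outside $B_{R/2}$. Inside, move the sphere of initial radius $\frac R2z^{1/d}$ radially to the radius $\frac R2\mathsf V^{1/d}$, where
\[
\mathsf V(\tau,z)=(1-\tau)z+\tau G(z),\qquad \dot\tau=d\,\omega_d\,\chi\varrho,\qquad 0\le\tau\le1-\vartheta .
\]
Here $\omega_d$ is the volume of the unit ball, and $\vartheta\in(0,1)$ is chosen below. This is a smooth flow, equal to the identity near $\partial B_{R/2}$. The density in the ball is $\varrho/\mathsf V_z$, and
\[
G\le\mathsf V\le\min(1,\mathsf V_z),\qquad \mathsf V_z\ge1-\tau,\qquad |\mathsf V_{zz}|\le C\mathsf V_z^{14/15}.
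\]

The bounded background and $W_{\rm reg}$ produce bounded forces. The rest of the density is radial, so Newton's theorem applies to it. Outside the ball the force thus changes only by $O(1)$, and \eqref{frozen} bounds the cost there by $O(M_0A)$. Inside the ball,
\[
v+\nabla V+\nabla W_0*\rho=\omega_d\chi\varrho\,\frac R2\,\mathsf V^{1/d-1}(\mathsf V_\tau+z)\frac x{|x|}+O(1)=O(\varrho R),
\]
because $\mathsf V_\tau+z=G\le\mathsf V$. This costs $O(M_0\varrho R^2)=O(M_0A)$.

It remains to estimate the pressure in the ball. Since $d\ge3$,
\[
|\nabla\log\rho|\le\frac CR\,\frac{\mathsf V^{1-1/d}|\mathsf V_{zz}|}{\mathsf V_z^2}\le\frac CR\,\mathsf V_z^{\frac23+\frac{14}{15}-2}\le\frac CR(1-\tau)^{-2/5}.
\]
Put $\Pi=M_0(\varrho/\vartheta)^{m-1}$ and $c_2=\min(2m-2,\frac1{10})$. Using $\rho\le\varrho/(1-\tau)$, we get
\[
\int\!\!\int_{B_{R/2}}\rho|\nabla H'(\rho)|^2\,dx\,dt\le\frac{CM_0\varrho^{2m-3}}{R^2}\int_\vartheta^1\lambda^{-2(m-1)-4/5}\,d\lambda\le C\,\frac{\Pi^2\vartheta^{c_2}}{M_0A}.
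\]

\textbf{Step 3. Choice of $\vartheta$.} At time $T$, the region $z\le\frac14$ carries a mass $\asymp M_0$ at density $\varrho/\vartheta$.

If $m=1$, take $\vartheta=\exp(-M_0^{-2})$. The pressure cost is $O(M_0^2\ell^2)=O(R^{d-2})$, while $\cH\ge cM_0\log(1/\vartheta)=c/M_0$.

If $m>1$, choose $\vartheta$ so that $\Pi=\ell$. By \eqref{smallp}, $\vartheta\le CR^{c_1/(m-1)}$. The pressure cost $O(\ell^4\vartheta^{c_2})$ therefore tends to zero, while $\cH\ge c\,\Pi=c\,\ell$.

In both cases the total loss tends to zero and the relative entropy at time $T$ tends to infinity.
\end{proof}

\end{document}
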